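# A short proof of the validity and complexity of elimination tree updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks of bounded treewidth can be learned by maintaining an elimination tree during the structure search. Benjumeda, Bielza and Larrañaga gave algorithms that update and optimize this tree after an arc is added, removed or reversed. Their main theorems state that the result is a valid tree and is obtained in time quadratic in the number of variables and linear in the width. We give a short, self-contained proof of both theorems for the same algorithms. Instead of calculating how the clusters change, we certify each node by a single leaf and observe that an addition only creates ancestral relations, whereas a removal only destroys them. The time bound follows because the number of children of a rising node never increases.

*Keywords:* Bayesian networks; Elimination trees; Treewidth; Incremental compilation

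## 1. Introduction

A Bayesian network (BN) [1] factorizes a probability distribution according to a directed acyclic graph. The cost of inference by variable elimination is exponential in the width of the elimination order [2]. A learning method that must return a tractable model can therefore keep an order of low width for each candidate network.

Benjumeda et al. [3] do this with *valid elimination trees* (ETs), each of which stands for a class of equivalent orders. Their framework rests on two theorems: compiling a local change and optimizing the result preserves validity, and the process takes time $O(n^2\cdot\text{width})$ for $n$ variables. The published proof uses ten lemmas. Much of it divides the nodes into classes and calculates the new clusters of each class. This is done separately for each of the four possible outcomes of an arc addition.

In this paper, we prove both theorems from one proposition and three short lemmas, without invoking any external result. The proposition restates validity in terms of the leaves, so that the new clusters never have to be calculated. One argument then covers all the outcomes of an addition. The running time is obtained by counting edges.

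Section 2 fixes the notation and discusses earlier work. Section 3 gives the criterion for validity. Section 4 states the algorithms and results, and Section 5 concludes. The two theorems are proved in Appendices A and B.

## 2. Background

### 2.1. Networks and rooted trees

Let $\mathcal B$ be a BN over a set $\mathcal X$ of $n$ variables. Each $Y\in\mathcal X$ has a potential $\phi_Y$, whose domain $\mathbf{Dom}(\phi_Y)$ consists of $Y$ and its parents in the network. Adding or removing an arc $X\to Y$ inserts $X$ into this domain or deletes it.

In a rooted tree, $\mathrm{Pa}(v)$, $\mathbf{Ch}(v)$ and $\mathbf{Desc}(v)$ denote the parent, the children and the proper descendants of $v$. We write $u\prec v$ if $u$ is a predecessor (proper ancestor) of $v$, and $u\preceq v$ to allow equality. To *move $v$ to $q$* is to set $\mathrm{Pa}(v)\leftarrow q$. The subtree of $v$ travels with it.

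### 2.2. Previous work on updating elimination trees

The closest work is [3], which contains the only proof of these theorems that we know. All the algorithms below come from that paper. We also keep three of its ideas: a removal leaves at most one incomplete node at a time, a swap divides the children of a node into two groups, and the cost of a swap is charged to the children of the two nodes involved.

The ingredients of our criterion are familiar in other settings. Condition (S) below is the one used for ETs by Grant and Horsch [4]. Describing a cluster by the predecessors that a subtree mentions is standard for sparse matrix factorization [5] and dtrees [6]. It also appears in the strong reachability sets of Chen et al. [7], who reattach a subtree at the deepest such predecessor. The swap is a rotation of an elimination tree [8,9]. Davis and Hager [10] update elimination trees under a fixed order. These works do not analyze the compilation and optimization process of [3]. Our contribution is the shorter analysis of that process.

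## 3. Elimination trees

The first three definitions follow [3].

**Definition 1.** (Elimination tree) An ET for $\mathcal B$ is a tree with root $*$ whose other nodes are the $n$ variables and the $n$ potentials. The potentials are leaves.

An ET thus has $2n$ edges. In [3], every variable must also have a child. This holds automatically in the sound trees defined below, since $Y\prec\phi_Y$ there.

**Definition 2.** (Clusters and width) The cluster of a potential $\phi$ is $\mathbf{Cls}(\phi)=\mathbf{Dom}(\phi)$. The cluster of a variable $v$ is
$$\mathbf{Cls}(v)=\bigcup_{c\in\mathbf{Ch}(v)}\big(\mathbf{Cls}(c)\setminus\{c\}\big).$$
The width of the ET is $\max_{v\ne *}|\mathbf{Cls}(v)|-1$.

**Definition 3.** (Valid ETs) A node $v\neq *$ is *sound* if $X\preceq v$ for all $X\in\mathbf{Cls}(v)$. It is *complete* if $\mathrm{Pa}(v)\in\mathbf{Cls}(v)\cup\{*\}$. An ET is sound, or complete, when all these nodes are, and it is *valid* when it is both.

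### 3.1. Validity in terms of the leaves

**Definition 4.** (Witness) A *witness* for a node $v\ne *$ is a potential $\phi$ such that $v\preceq\phi$ and $\mathrm{Pa}(v)\in\mathbf{Dom}(\phi)$.

We write $\mathbf{Dom}(v)$ for the union of the domains of the potentials in the subtree of $v$. Thus, $v$ has a witness exactly when $\mathrm{Pa}(v)\in\mathbf{Dom}(v)$.

**Proposition 1.** *An ET is sound if and only if*
$$X\prec\phi\quad\text{for every potential }\phi\text{ and every }X\in\mathbf{Dom}(\phi).\tag{S}$$
*In a sound ET, each node $v\neq *$ satisfies*
$$\mathbf{Cls}(v)=\{X\in\mathbf{Dom}(v):X\preceq v\}=\mathbf{Dom}(v)\setminus\mathbf{Desc}(v),\tag{1}$$
*and $v$ is complete if and only if it has a witness or its parent is $*$.*

**Proof.** Condition (S) says that the potentials are sound, so it is necessary. Assume that it holds. Definition 2 passes each $X\in\mathbf{Dom}(\phi)$ upwards from $\phi$ as far as the node $X$, and no further. Hence, $X\in\mathbf{Cls}(v)$ exactly when $X\preceq v\preceq\phi$ for some $\phi$ whose domain contains $X$. This is the first equality. It implies soundness and the criterion for completeness. The second equality holds because each $X\in\mathbf{Dom}(v)$ lies on a common root-to-leaf path with $v$. □

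## 4. Updating elimination trees

We restate Algorithms 2–5 of [3] in the above notation.

### 4.1. Compiling changes

A local change is an arc addition, removal or reversal. A reversal is compiled as a removal followed by an addition.

#### 4.1.1. Arc addition

**Algorithm 1.** *add*, for the arc $X\to Y$ (Algorithm 2 of [3]).

1. Let $\phi=\phi_Y$ and $f=\mathrm{Pa}(\phi)$.
2. If $f\prec X$, move $\phi$ to $X$.
3. If $f$ and $X$ are incomparable, let $k\preceq f$ and $h\preceq X$ be children of their deepest common predecessor. Form two candidates:
   - $\mathcal E^1$, by moving $k$ to $X$;
   - $\mathcal E^2$, by moving $h$ to $f$ and then $\phi$ to $X$.
4. Insert $X$ into $\mathbf{Dom}(\phi)$. If there are two candidates, keep the one of smaller width, choosing $\mathcal E^2$ in a tie.

Step 3 allows $h=X$, as the example in Fig. 8 of [3] requires.

**Lemma 1.** *On a valid ET whose clusters have at most $s$ elements, every tree produced by* add *is valid for the new network and has clusters of at most $3s+1$ elements.*

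**Proof.** Given in Appendix A. □

#### 4.1.2. Arc removal

**Algorithm 2.** *remove*, for the arc $X\to Y$ (Algorithm 3 of [3]).

1. Delete $X$ from $\mathbf{Dom}(\phi_Y)$. Let $v$ be the child of $X$ with $v\preceq\phi_Y$.
2. While $v$ is not complete:
   - let $p=\mathrm{Pa}(v)$, and let $q$ be the deepest node of $(\mathbf{Cls}(v)\setminus\{v\})\cup\{*\}$;
   - move $v$ to $q$;
   - continue with the child $v'$ of $q$ satisfying $v'\preceq p$ in place of $v$.

**Lemma 2.** *On a valid ET,* remove *stops within $n$ iterations and returns an ET that is valid for the new network. No cluster grows at any step.*

**Proof.** Given in Appendix A. □

### 4.2. Optimization

**Algorithm 3.** *swap*, at a variable $v$ with parent $p\neq *$ (Algorithm 4 of [3]).

1. Before any change, let $g=\mathrm{Pa}(p)$ and $M=\{c\in\mathbf{Ch}(v):p\in\mathbf{Cls}(c)\}$.
2. Move $v$ to $g$, then $p$ to $v$, and then each $c\in M$ to $p$.

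**Lemma 3.** *On a valid ET,* swap *returns a valid ET. Moreover:*

*(a) Only the clusters of $v$ and $p$ can change, and both remain within the old $\mathbf{Cls}(v)\cup\mathbf{Cls}(p)$.*

*(b) Only $v$ can gain descendants, and only at $p$ can the number of children increase.*

**Proof.** Given in Appendix A. □

**Algorithm 4.** *optimize*, for a set $\mathcal X_{\rm opt}\subseteq\mathcal X$ (Algorithm 5 of [3]).

1. List $\mathcal X_{\rm opt}$ by nondecreasing depth in the input tree.
2. Give each $v$ in the list a *turn*: swap at $v$ repeatedly, until its parent is $*$ or a swap increases the width. In the latter case, undo that swap.

Swaps are performed in place, as in the cost analysis of [3], which charges nothing for copying the tree at a swap.

### 4.3. Validity and complexity of the updates

The following are Theorems 1 and 2 of [3]. They hold for any $\mathcal X_{\rm opt}$. The particular sets chosen in [3] are Boolean combinations of a constant number of paths and subtrees, and are found in time $O(n)$.

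**Theorem 1.** *If a local change is compiled in a valid ET with* add *and* remove*, and the result is passed to* optimize*, then the output is a valid ET for the new network.*

**Proof.** Given in Appendix A. □

**Theorem 2.** *If the initial ET has width $w$, the process in Theorem 1 can be carried out in time $O(n^2(w+1))$, that is, $O(n^2w)$ whenever $w\geq1$.*

**Proof.** Given in Appendix B. □

## 5. Conclusions and future research

We have proved the two guarantees of [3] using only the ancestral relation and one witness per node. The proof also makes explicit that compilation enlarges the clusters by at most a constant factor. This fact is needed to express the cost of optimization in terms of the width before the change. It would be useful to know whether the quadratic dependence on $n$ can be lowered for the particular sets $\mathcal X_{\rm opt}$ that arise during learning.

## Appendix A. Proof of Theorem 1

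By Proposition 1, it is enough to check (S) and to find a witness for each node whose parent is a variable.

**Proof of Lemma 1.** Since $Y\prec\phi$, the node $f$ is a variable. The completeness of $\phi$ then gives $f\in\mathbf{Dom}(\phi)$.

Each move takes a node to a descendant of its current parent, outside its own subtree. (For the second move of $\mathcal E^2$, note that the first has made $f\prec X$.) Such a move destroys no relation $u\prec z$. Hence, (S) persists for the old domains, and every unmoved node keeps its parent and its witnesses.

In the final tree $X\prec\phi$, so (S) also holds for the new domain. Every moved node $c$ ends with $c\preceq\phi$ and with parent $X$ or $f$. Therefore, $\phi$ is a witness for all the moved nodes, and the tree is valid.

For the size bound, a move of $c$ either preserves the node set of a subtree or adds the subtree of $c$ to it. By the last expression in (1), a cluster can only gain elements of $\mathbf{Cls}(c)$. There are at most two moves, each with $|\mathbf{Cls}(c)|\le s$, and step 4 contributes only $X$. This gives $3s+1$. □

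**Proof of Lemma 2.** We show that, at each test of the loop, the tree is sound and all nodes other than $v$ are complete. This holds after step 1, which preserves (S) and can take a witness away only from $v$.

Consider an iteration. As $v$ is incomplete, (1) gives $q\prec p$. Let $I=\{u:q\prec u\preceq p\}$, a path whose shallowest node is $v'$. By (1) and the choice of $q$,
$$I\cap\mathbf{Dom}(v)=\emptyset.\tag{2}$$
The move creates no ancestral relation, and it destroys only the relations $u\prec z$ with $u\in I$ and $v\preceq z$. By (2), none of these is required by (S). The node $v$ becomes complete because $q\in\mathbf{Dom}(v)\cup\{*\}$.

Suppose that another node $u$ loses a witness $\psi$. Its parent is unchanged, so $u\in I$ and $v\preceq\psi$. Then $\mathrm{Pa}(u)\in\mathbf{Dom}(v)$, and (2) gives $\mathrm{Pa}(u)\notin I$. Hence $u=v'$, and the invariant is restored.

The parent of the current node becomes strictly shallower in each iteration. Thus, the loop stops within $n$ iterations, and the tree is then valid. The domains and the relation $\prec$ only shrink, so by (1) no cluster grows. □

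**Proof of Lemma 3.** The only potentials that lose a predecessor are those in the subtree of a child $c\notin M$ of $v$. They lose only $p$, and $p\notin\mathbf{Dom}(c)$ by (1). Hence, (S) persists.

Every node other than $v$ and $p$ keeps its set of descendants and therefore, by (1), its cluster. It remains complete, because either its parent is unchanged or it belongs to $M$ and has $p$ in its cluster. The node $v$ takes over the parent of $p$ and the node set of the subtree of $p$, so it inherits the completeness of $p$. Finally, $p$ belonged to $\mathbf{Cls}(v)$, so there is some $c\in M$ by Definition 2. An old witness for $c$ has $v$ in its domain and now lies below $p$. It is therefore a witness for $p$.

Apart from $v$ and $p$ themselves, the children of these two nodes are merely redistributed between them. Definition 2 then gives (a). For (b), note that $p$ only loses descendants, that $g$ exchanges one child for another, and that the number of children of $v$ changes by $1-|M|\le0$. □

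**Proof of Theorem 1.** The output arises from a finite sequence of calls to *remove*, *add* and *swap*. Each preserves validity by Lemmas 1–3. □

## Appendix B. Proof of Theorem 2

Let $s=w+1$. Every cluster encountered has $O(s)$ elements. For compilation, this follows from Lemmas 1 and 2. In *optimize*, no increase in width is ever retained, and a trial swap at most doubles the largest cluster size by Lemma 3(a).

We store parent pointers, doubly linked lists of children, and clusters as lists. With one reusable array of marks indexed by $\mathcal X$, the cluster of a node with $d$ children is computed from theirs in time $O(sd)$. Thus, a traversal of the tree gives all clusters and depths in time $O(ns)$. A constant number of traversals suffices for *add* and for each iteration of *remove*. Compilation therefore takes time $O(n^2s)$.

For *optimize*, we also store the number of clusters of each size, so that the width can be read in time $O(s)$. Let $d(u)$ be the current number of children of $u$, and $d_0(u)$ its value when *optimize* starts. By Lemma 3(a), a swap of $v$ with its parent $p$ costs
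$$O\big(s\,(d(v)+d(p))\big).$$
This covers finding $M$, recomputing the two clusters, testing the width and undoing the swap if necessary.

Consider the turn of $v$. It meets distinct parents $p$ as it rises, so it makes at most $n$ swaps. By Lemma 3(b), $d(u)$ can increase only when $u$ is the parent in a swap. This has two consequences.

- Each $p$, when it is met, has at most as many children as at the start of the turn. The terms $d(p)$ of the turn therefore sum to at most $2n$, the number of edges.
- Throughout the turn, $d(v)\le d_0(v)$. Indeed, $v$ gains no descendants before its turn, again by Lemma 3(b), and none of its initial descendants precedes it in the list. Hence, $v$ has not yet been the parent in any swap.

The sum of $d(v)+d(p)$ over all swaps is therefore at most
$$\sum_{v\in\mathcal X_{\rm opt}}\big(n\,d_0(v)+2n\big)\le n\cdot2n+2n\cdot n=4n^2.$$
Thus, *optimize* also takes time $O(n^2s)$, including the initial sorting. □
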